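# A Short Proof of the Coupling Criterion for Conditional Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouckaert's coupling criterion reads conditional dependencies from a directed acyclic graph that is a minimal I-map. We give a short proof that the criterion is sound for every graphoid, and hence for every strictly positive distribution. The proof conditions on a whole ancestral set and then discards the unwanted variables in two blocks. Every change of the conditioning set is made by one elementary rule.

**Keywords:** probabilistic network, conditional dependence, minimal I-map, graphoid, moral graph.

## 1 Introduction

The d-separation criterion reads independencies from a probabilistic network [6], but its failure does not guarantee a dependency. For minimal I-maps, Bouckaert [1, Theorem 4.1] gave a graphical condition, called *coupling*, that does guarantee one when the graphoid axioms hold. The subject is developed in his thesis [2]. Peña [7] reads further dependencies from polytrees under additional axioms, and Faller and Janzing [4] invoke the criterion to identify redundant independence tests. We have not had access to [2], so our comparisons are with the proof in [1].

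That proof starts from the dependency carried by an arc $y\to x$ and inserts the required conditioning variables. Each descendant of $x$ calls for a lemma on blocked trails, whose hypothesis has to be maintained throughout the process.

The work disappears if we insert *too many* variables, namely all ancestors of the variables concerned. Each variable then arrives after its parents, and it is enough that it is not a child of both $x$ and $y$. The surplus variables fall into two blocks, each of which can be removed at once. This detour is our contribution. The theorem and the idea of inserting variables in order are Bouckaert's.

Section 2 recalls the standard facts on conditional independence. Section 3 proves two lemmas on conditional dependence, and Section 4 applies them to the criterion. No result of [1] is used.

## 2 Conditional independence

Let $U$ be a finite set of variables. Capitals denote subsets of $U$, lower case letters denote elements or singletons, and juxtaposition denotes union. A *graphoid* is a set $M_I$ of statements $I(X,Z,Y)$, with $X,Y,Z$ disjoint, that contains every $I(X,Z,\emptyset)$ and is closed under the following axioms.

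$$
\begin{array}{lrcl}
\text{symmetry} & I(X,Z,Y)&\Leftrightarrow& I(Y,Z,X)\\
\text{decomposition} & I(X,Z,WY)&\Rightarrow& I(X,Z,Y)\\
\text{weak union} & I(X,Z,WY)&\Rightarrow& I(X,ZW,Y)\\
\text{contraction} & I(X,ZW,Y)\wedge I(X,Z,W)&\Rightarrow& I(X,Z,WY)\\
\text{intersection} & I(X,ZW,Y)\wedge I(X,ZY,W)&\Rightarrow& I(X,Z,WY)
\end{array}
$$

We read $I(X,Z,Y)$ as "$X$ is independent of $Y$ given $Z$". The independencies of a strictly positive distribution form a graphoid [6]. We use symmetry without mention.

Let $G$ be a directed acyclic graph (DAG) on $U$, and let $\pi_v$ be the set of parents of $v$. We write $an(W)$ for $W$ together with all its ancestors, and call $A$ *ancestral* if $an(A)=A$. A *trail* is a path with distinct nodes that may follow arcs in either direction. An inner node of a trail is *head-to-head* if both of its arcs on the trail point at it.

**Definition 2.1** *A trail is **blocked** by $Z$ if it has a head-to-head node outside $an(Z)$, or a node in $Z$ that is not head-to-head. Sets $X$ and $Y$ are **d-separated** by $Z$, written $\langle X,Z,Y\rangle$, if $Z$ blocks all trails between them.*

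The DAG $G$ is an *I-map* of $M_I$ if $\langle X,Z,Y\rangle$ always implies $I(X,Z,Y)$. It is a *minimal I-map* if, in addition, deleting any one arc destroys this property.

We use two textbook results. A *causal ordering* of $G$ is a total ordering of $U$ in which parents precede their children. Given such an ordering, $U_v$ denotes the set of nodes before $v$.

**Theorem 2.1** (Verma and Pearl [8]) *A DAG with a given causal ordering is an I-map of a graphoid if and only if $I(v,\pi_v,U_v\setminus\pi_v)$ holds for all $v\in U$.*

By decomposition and weak union, an I-map therefore gives

$$
I(v,W,u)\qquad\text{whenever } u\in U_v \text{ and } \pi_v\subseteq W\subseteq U_v\setminus u. \tag{1}
$$

**Definition 2.2** *For an ancestral set $A$, the **moral graph** $G^A$ is the undirected graph on $A$ that joins two nodes if they are adjacent in $G$ or have a common child in $A$.*

**Theorem 2.2** (Lauritzen, Dawid, Larsen and Leimer [5]) *Let $X,Y,Z$ be disjoint sets of nodes of a DAG $G$, and let $A=an(XYZ)$. Then $\langle X,Z,Y\rangle$ if and only if every path from $X$ to $Y$ in $G^A$ meets $Z$.*

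This is the usual alternative definition of d-separation. For convenience, the standard argument is recalled at the end of the appendix.

## 3 Conditional dependencies

We write $D(X,Z,Y)$ if $I(X,Z,Y)$ does not hold. The following rule tells us when a set $C$ may enter or leave the conditioning set.

**Lemma 3.1** *In a graphoid, if $I(x,Wy,C)$ or $I(y,Wx,C)$ holds, then*

$$D(x,W,y)\;\Leftrightarrow\; D(x,WC,y).$$

**Proof:** By symmetry, assume $I(x,Wy,C)$. Then $I(x,W,y)$ is equivalent to $I(x,W,yC)$ by contraction and decomposition. So is $I(x,WC,y)$, by intersection and weak union. □

The rule is not new. Its forward direction is the insertion step of [1]. Its hypothesis is Whittemore's condition for collapsing an odds ratio [9]. Didelez, Kreiner and Keiding [3, Corollary 3 and Theorem 6] apply that condition repeatedly and give a version for independence.

Inside an ancestral set, the hypothesis of the rule can be checked by looking at parents alone.

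**Lemma 3.2** *Let $G$ be a minimal I-map of a graphoid, and let $y\to x$ be an arc. If an ancestral set $A$ contains $x$ but no common child of $x$ and $y$, then $D(x,A\setminus xy,y)$.*

**Proof:** Fix a causal ordering and start with $W=\pi_x\setminus y$. We have $D(x,W,y)$. Otherwise, contraction with $I(x,\pi_x,U_x\setminus\pi_x)$ would give $I(x,W,U_x\setminus W)$, and $G$ without $y\to x$ would be an I-map by Theorem 2.1.

Now add the other nodes $c$ of $A\setminus xy$ to $W$, in causal order.

- If $c$ precedes $x$, then $\pi_x\subseteq Wy\subseteq U_x\setminus c$. So (1) gives $I(x,Wy,c)$.
- If $c$ follows $x$, then $\pi_c\subseteq A\cap U_c=Wxy$, and one of $x,y$ is not in $\pi_c$. So (1) gives $I(x,Wy,c)$ or $I(y,Wx,c)$.

By Lemma 3.1, each addition preserves $D(x,W,y)$. □

## 4 The graphical criterion

**Definition 4.1** (Bouckaert [1]) *Let $X,Y,Z$ be disjoint sets of nodes of a DAG $G$. Then $X$ and $Y$ are **coupled** given $Z$, written $\rangle X,Z,Y\langle$, if there are nodes $x$ and $y$, one in $X$ and the other in $Y$, such that*

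- *$y\to x$ is an arc of $G$;*
- *$\pi_x\subseteq XYZ$;*
- *some set $Q$ with $Z\subseteq Q\subseteq XYZ\setminus xy$ d-separates $x$ from $y$ in the DAG obtained by deleting $y\to x$.*

For example, in Figure 1 we have $\rangle xp,st,y\langle$. Once $y\to x$ is deleted, the only trail between $x$ and $y$ is blocked at $s$, so we can take $Q=st$.

```
p ---> x ---> l ---> s
       ^             |
       |             v
       y ---> r ---> t
```

*Figure 1: A DAG in which $xp$ and $y$ are coupled given $st$.*

**Theorem 4.1** (Bouckaert [1]) *If a DAG $G$ is a minimal I-map of a graphoid $M_I$, then*

$$\rangle X,Z,Y\langle\;\;\Rightarrow\;\; D(X,Z,Y).$$

The proof opens the appendix, and Figure 1 shows how it runs. As $x$ and $y$ have no common child, Lemma 3.2 gives $D(x,pstrl,y)$. The surplus node $l$ lies on the side of $x$, and the surplus node $r$ lies on the side of $y$. Lemma 3.1 removes first $l$ and then $r$. This leaves $D(x,pst,y)$, which implies $D(xp,st,y)$. In general, $l$ and $r$ become sets $L$ and $R$, and nothing else changes.

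The proof in [1] rests on three statements about trails made for the purpose:

- the separation of $x$ from $y$ survives adding the other parents of $x$ to the conditioning set;
- it survives deleting a last descendant of $x$ from that set;
- each newly inserted descendant is d-separated from $x$ or from $y$, given the other and the current conditioning set (Lemma A1 of [1]).

Here all three are replaced by one partition of a moral graph. The third condition of Definition 4.1 is used once, and the only induction, in Lemma 3.2, involves no trails. For strictly positive discrete distributions even that induction can be dropped, as we remark after the proof.

The intersection axiom cannot be omitted from the theorem. If $x,y,c$ are three copies of one fair coin, then the other four axioms hold and $x\leftarrow y\to c$ is a minimal I-map. Yet both $\rangle x,c,y\langle$ and $I(x,c,y)$ hold.

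## 5 Conclusions

In a minimal I-map of a graphoid, the two ends of an arc are dependent given the rest of any ancestral set that contains them but none of their common children. Soundness of the coupling criterion follows by removing two blocks from the conditioning set. Both steps use the same rule, Lemma 3.1. We have not addressed the separate results of [1] on which dependencies are derivable from which axioms (Theorems 4.2 and 4.3 there).

## Appendix

**Theorem 4.1** *If a DAG $G$ is a minimal I-map of a graphoid $M_I$, then*

$$\rangle X,Z,Y\langle\;\;\Rightarrow\;\; D(X,Z,Y).$$

**Proof:** Take $x,y,Q$ as in Definition 4.1, where by symmetry $x\in X$ and $y\in Y$. Let $H$ be $G$ without $y\to x$, and put

$$S=Q\cup(\pi_x\setminus y),\qquad A=an(Qxy).$$

The set $A$ is the same in $G$ and in $H$, because a directed path that uses $y\to x$ has already reached $y$.

By Theorem 2.2, $Q$ separates $x$ from $y$ in $H^A$, and hence so does $S$. Let $xL$ be the connected component of $x$ after $S$ is removed from $H^A$, and let $yR$ be the rest of $A\setminus S$, where $x\notin L$ and $y\notin R$. No edge of $H^A$ joins $xL$ to $yR$. In particular, $x$ and $y$ have no common child in $A$, so Lemma 3.2 gives $D(x,SRL,y)$.

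Restoring the arc adds to the moral graph only edges from $y$ to $x$ and to $\pi_x\setminus y\subseteq S$. So the edge between $x$ and $y$ is the only edge of $G^A$ that joins $xL$ to $yR$. Theorem 2.2 now gives

$$\langle y,SRx,L\rangle\quad\text{and}\quad\langle x,Sy,R\rangle\quad\text{in } G,$$

since the nodes of either triple include $Qxy$ and lie in $A$. As $G$ is an I-map,

$$
\begin{array}{l}
D(x,SRL,y)\\
\Rightarrow\ \{\text{ Lemma 3.1 with } I(y,SRx,L)\ \}\\
D(x,SR,y)\\
\Rightarrow\ \{\text{ Lemma 3.1 with } I(x,Sy,R)\ \}\\
D(x,S,y).
\end{array}
$$

Finally, $Z\subseteq S\subseteq XYZ\setminus xy$. So $I(X,Z,Y)$ would give $I(x,S,y)$ by decomposition and weak union. Hence $D(X,Z,Y)$. □

**Remark.** For a strictly positive distribution $P$ of finite-valued variables, the partition $xL,S,yR$ gives the theorem without Section 3. We split the factors of $P(A)=\prod_{v\in A}P(v\mid\pi_v)$ as in the usual proof of the global Markov property [5]. For $v\neq x$, the set $v\pi_v$ is complete in $H^A$, so it lies in $SxL$ or in $SyR$. Summing out $L$ and $R$ gives

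$$P(xyS)=P(x\mid\pi_x)\,f(x,S)\,g(y,S)$$

with $f,g>0$. If $I(x,S,y)$ holds, the left side equals $P(x\mid S)P(yS)$, so $P(x\mid\pi_x)$ has the form $\alpha(x,S)\beta(y,S)$. Summing over $x$ gives $\beta(y,S)=1/\sum_x\alpha(x,S)$. Thus $P(x\mid\pi_x)$ does not depend on $y$, and $H$ is an I-map by Theorem 2.1. This contradicts minimality, so again $D(x,S,y)$ and hence $D(X,Z,Y)$.

We close with the standard argument for the result quoted from [5].

**Theorem 2.2** *Let $X,Y,Z$ be disjoint sets of nodes of a DAG $G$, and let $A=an(XYZ)$. Then $\langle X,Z,Y\rangle$ if and only if every path from $X$ to $Y$ in $G^A$ meets $Z$.*

**Proof:** An unblocked trail from $X$ to $Y$ lies in $A$, since from each of its nodes the arrows lead to an end or to a head-to-head node. Skipping its head-to-head nodes gives a path in $G^A$ that avoids $Z$.

Conversely, take such a path and expand each edge that is not an arc through a common child in $A$. This gives a walk from $X$ to $Y$ on which nodes of $Z$ occur only head-to-head. If a head-to-head occurrence lies outside $an(Z)$, a directed path avoiding $Z$ leads from it to $X$ or to $Y$. Using that path as the corresponding end of the walk lowers the number of head-to-head occurrences. So some walk from $X$ to $Y$ has all head-to-head occurrences in $an(Z)$ and all other occurrences outside $Z$.

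This property survives cutting out the piece between two occurrences of a node $v$. If the merged occurrence is not head-to-head, then one of the old ones was not, so $v\notin Z$. If it is head-to-head, then the old walk leads along arrows from the first occurrence to a head-to-head occurrence (possibly that one itself), so $v\in an(Z)$. A shortest such walk is therefore an unblocked trail. □
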